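# The worst-case length of integral smoothing trajectories in linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized integral smoothing method of Auslender, Goberna and López on level-bounded linear min-max problems with $n$ variables, index set $[0,1]$ and $\mathcal C^2$ data. Its trajectory is bounded and has optimal limit points. We determine the exact worst-case exponent with which its length grows as a function of the smoothing parameter $p$. For the regularization weight $p^{-\alpha}$ the exponent is $\frac12\min\{(\alpha-1)^+,\lfloor (n-1)/2\rfloor\}$. For the weight $\epsilon_0e^{-p}$ with $\epsilon_0\ge0$, which includes the unregularized method, it is $n$. The lower bounds hold on fixed problems, along a sequence of parameter values. These problems can be chosen to have a unique solution, or to have oscillations larger than the stopping tolerance of the method.

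*Key words:* semi-infinite programming; smoothing methods; exponential penalty; Tikhonov regularization; path length

*MSC Subject Classification:* Primary: 90C34; Secondary: 90C25, 90C60

## 1. Introduction

This paper concerns the linear min-max problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x):=\max_{t\in[0,1]}f(t,x),\qquad f(t,x):=\langle a(t),x\rangle-b(t),$$

with optimal set $S$, under the standing assumption

**(A)** $a$ and $b$ are $\mathcal C^2$ on $[0,1]$, and $F$ is level bounded.

The algorithm IPSALG of Auslender, Goberna and López [3] replaces $F$ by

$$H_p(x):=\frac1p\log Z(x,p)+\epsilon(p)\|x\|^2,\qquad Z(x,p):=\int_0^1e^{pf(t,x)}\,dt .$$

For each $p$ in a sequence tending to infinity, it computes a point $x$ such that

$$H_p(x)\le\min H_p+\epsilon(p).\tag{1}$$

With $\epsilon\equiv0$ this is the method of Fang and Wu [9]. By [3, Theorem 5.1], for any positive weights tending to zero the iterates are bounded and their limit points belong to $S$.

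We ask how much this conclusion can be strengthened, and how much the regularization contributes. Let $x(p)$ be the minimizer of $H_p$, and let

$$\Lambda(P):=\int_2^P\|x'(p)\|\,dp$$

be the length of the trajectory. This is the supremum, over increasing schedules in $[2,P]$, of the total distance between consecutive exact iterates. We consider two kinds of weights:

**(R$_\alpha$)** $\epsilon(p)=p^{-\alpha}$, with $0<\alpha<\infty$;

**(R$_\infty$)** $\epsilon(p)=\epsilon_0e^{-p}$, with $\epsilon_0\ge0$.

Throughout the paper,

$$m:=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad\kappa:=\frac12\min\{(\alpha-1)^+,m\}.$$

Our main result, obtained by combining Theorems 3.1 and 4.1, is

$$\max\ \limsup_{P\to\infty}\frac{\log(1+\Lambda(P))}{\log P}=\begin{cases}\kappa&\text{under (R}_\alpha),\\ n&\text{under (R}_\infty),\end{cases}\tag{2}$$

where the maximum is taken over all problems in $n$ variables that satisfy (A).

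Thus the unregularized trajectory can cross a slab of fixed width almost $P^n$ times before the parameter reaches $P$, although the index set is only an interval. Any weight $p^{-\alpha}$, however large $\alpha$ is, lowers the exponent from $n$ to at most $(n-1)/4$. For $n\ge3$, the exponent vanishes exactly when $\alpha\le1$.

For finite linear programs, convergence of the exponential penalty trajectory was proved by Cominetti and San Martín [6]. Beyond that setting, nonconvergent or infinitely long paths are known for $L^p$ approximation (Descloux [8]), for central paths (Gilbert, Gonzaga and Karas [10]), for Tikhonov paths (Bolte and Pauwels [5], strengthening an example of Torralba), and for entropic optimal transport (Gwóźdź [12]). To our knowledge, no growth rate has been established for the present trajectory. Further comparisons are made in Comments 1 and 2.

Section 2 contains the basic estimates and a lemma for counting zeros. The upper bounds are proved in Section 3, and the matching examples are built in Section 4.

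## 2. Preliminaries

Adding a constant to $b$ does not change the trajectory, so we assume that $\min F=0$. In Sections 2 and 3, the letters $c,C$ denote positive constants that depend on the problem and on the function $\epsilon$, and may change from line to line.

Level boundedness implies that $\langle a(\cdot),u\rangle$ takes both signs for each $u\ne0$. Hence $F(x)\ge c\|x\|-C$, and the covariance matrix of $a$ is positive definite under any positive density. The function $f(\cdot,x)$ is $C(1+\|x\|)$-Lipschitz. Integrating near one of its maximizers gives

$$\frac{e^{pF(x)}}{Cp(1+\|x\|)}\le Z(x,p)\le e^{pF(x)}\qquad(p\ge1).\tag{3}$$

So $H_p$ is coercive and has a positive definite Hessian, and $x(p)$ is unique and smooth in $p$. It is characterized by $\Phi(x(p),p)=0$, where

$$\Phi(x,p):=Z(x,p)\nabla H_p(x)=\int_0^1\big(a(t)+2\epsilon(p)x\big)e^{pf(t,x)}\,dt.\tag{4}$$

We write $\mathrm E$, $\mathrm{Var}$ and $\mathrm{Cov}$ for moments under the density $e^{pf(t,x(p))}/Z(x(p),p)$. Inside these moments, $f$ stands for $f(\cdot,x(p))$. On the trajectory,

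$$\nabla_x\Phi=Z\,\big(p\,\mathrm{Cov}(a)+2\epsilon(p)I\big).\tag{5}$$

**LEMMA 2.1** *Let $x^*$ be the element of least norm of $S$. There is $R$ such that, for $p\ge2$, we have $\|x(p)\|\le R$ and*

$$F(x(p))+\epsilon(p)\|x(p)\|^2\le\epsilon(p)\|x^*\|^2+C\,\frac{\log p}p,\tag{6}$$

$$\mathrm{Var}(f)\le C\,\frac{\log^2p}{p^2},\qquad\mathrm{Cov}(a)\succeq e^{-Cp}I.\tag{7}$$

*Proof.* Boundedness follows from (3), the linear growth of $F$, and $H_p(x(p))\le H_p(0)\le F(0)$. Then (6) follows from (3) and $H_p(x(p))\le H_p(x^*)$.

Put $w:=p(F(x(p))-f)\ge0$. By (3), the density is at most $Cpe^{-w}$, which is at most $Ce^{-w/2}$ where $w\ge2\log p$. Hence $\mathrm E w^2\le4\log^2p+C$. The density is also at least $e^{-Cp}$, so every variance is at least $e^{-Cp}$ times the corresponding variance for Lebesgue measure. This proves (7). $\square$

We use Bézout's inequality in the following form: $n$ real polynomial equations of degree at most $D$ in $n$ unknowns have at most $D^n$ solutions with nonsingular Jacobian [4, Section 11.5].

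**LEMMA 2.2** *Let $L\ge1$ and $\rho:=1/(4L^2)$. Let $z_1,\dots,z_k\in\mathbb R^n$ be distinct zeros of a map $\Psi$ with values in $\mathbb R^n$. Suppose that $\|\Psi'(z_j)^{-1}\|\le L$, and that $\Psi$ is $\mathcal C^2$ with $\|\Psi''\|\le L$ within distance $2\rho$ of each $z_j$. If a polynomial map $\tilde\Psi$ of degree at most $D$ satisfies $\|\tilde\Psi-\Psi\|\le1/(16L^3)$ within distance $\rho$ of each $z_j$, then $k\le D^n$.*

*Proof.* For $\|h\|\le2\rho$, Taylor's formula gives

$$\|\Psi(z_j+h)-\Psi'(z_j)h\|\le\frac{\|h\|}{4L}.$$

So no other zero lies within distance $2\rho$ of $z_j$, and the closed balls of radius $\rho$ about the $z_j$ are disjoint. By Sard's theorem, $\tilde\Psi$ has a regular value $w$ with $\|w\|\le\rho/(4L)$. The map

$$h\mapsto h-\Psi'(z_j)^{-1}\big(\tilde\Psi(z_j+h)-w\big)$$

has norm at most $3\rho/4$ for $\|h\|\le\rho$. By Brouwer's theorem, each ball contains a solution of $\tilde\Psi=w$. These solutions are nonsingular, so Bézout's inequality applies. $\square$

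We also need a consequence of McMullen's upper bound theorem [14]: for fixed $d$, a $d$-dimensional polytope with at most $M$ facets has $O(M^{\lfloor d/2\rfloor})$ vertices.

## 3. Upper bounds on the length

We first record when the whole trajectory must converge.

**PROPOSITION 3.1** *Assume (A). Under (R$_\alpha$) with $\alpha<1$, $x(p)$ converges to $x^*$. Under (R$_\alpha$) with $\alpha\ge1$, and under (R$_\infty$), convergence can fail already for $n=1$.*

*Proof.* If $\alpha<1$, then (6) shows that every limit point is optimal and has norm at most $\|x^*\|$.

In the other cases take $f(t,x)=t^3(x\sin\log t-1)$, which satisfies (A). Fix $\vartheta$ and let $p=e^{3\vartheta+6\pi j}$, with integers $j\to\infty$. The substitution $t=sp^{-1/3}$ shows that, for $|x|<1$,

$$pH_p(x)+\tfrac13\log p\ \longrightarrow\ \log\int_0^\infty e^{s^3(x\sin(\log s-\vartheta)-1)}ds+x^2\lim_{p\to\infty}p\,\epsilon(p).$$

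The derivative of this limit at $0$ is a positive multiple of $\mathrm{Im}\big(e^{-\mathrm i\vartheta}\Gamma(\frac{4+\mathrm i}3)\big)$. Choose $\vartheta$ so that it is negative. For a small $c>0$ and all large $j$ we then have $H_p(2c)<H_p(c)$, so $x(p)\ge c$ by convexity. Replacing $\vartheta$ by $\vartheta+\pi$ gives a sequence along which $x(p)\le-c$. $\square$

**THEOREM 3.1** *Assume (A).*

*(i) Under (R$_\alpha$), $\Lambda(P)=O(P^\kappa\log^{2n+1}P)$.*

*(ii) Under (R$_\infty$), $\Lambda(P)=O(P^n)$.*

*Proof.* 1) Assume (R$_\alpha$), and put $w:=p\langle a,x'\rangle$. Differentiate the identity $\mathrm Ea+2\epsilon x=0$ and take the inner product with $px'$. This gives

$$\mathrm{Cov}(w,f+w)+2\epsilon p\|x'\|^2=2\alpha\epsilon\langle x,x'\rangle .$$

Since $\mathrm{Cov}(w,f+w)\ge-\frac14\mathrm{Var}(f)$, we obtain from (7)

$$\|x'(p)\|\le\Big(\frac{\mathrm{Var}(f)}{8\epsilon p}\Big)^{1/2}+\frac{\alpha R}p\le Cp^{(\alpha-3)/2}\log p+\frac Cp .$$

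Integration proves (i) when $\alpha\le m+1$. From now on, either $\alpha>m+1$ or (R$_\infty$) holds.

2) Fix a large $P$, an index $i$, and a hyperplane $\mathcal H=\{x:x_i=\xi\}$. Call $(x(p),p)$ a *crossing* if

$$p\in[P,2P],\qquad x(p)\in\mathcal H,\qquad|x_i'(p)|\ge P^{-2}.$$

If every such hyperplane has at most $k(P)$ crossings, the one-dimensional area formula gives

$$\Lambda(2P)-\Lambda(P)\le n\big(2R\,k(P)+1/P\big).\tag{8}$$

Let $\Psi$ be the restriction of $\Phi$ to $\mathcal H\times(0,\infty)$. We claim that the crossings satisfy the derivative bounds of Lemma 2.2, with $L=P^C$ under (R$_\alpha$) and $L=e^{CP}$ under (R$_\infty$).

By (3), $Z\ge c/P$ at a crossing. So (5) and (7) bound $\|(\nabla_x\Phi)^{-1}\|$ by a quantity of the stated form. The first two derivatives of $\Phi$ have such a bound within distance $1/P$ of a crossing. Under (R$_\alpha$) this uses $pF(x)\le C\log P$, which follows from (6). Consequently $\|x'\|$ has such a bound too. If $h_i=0$ and $\Psi'(h,\sigma)=v$, then

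$$h-\sigma x'=(\nabla_x\Phi)^{-1}v .$$

The $i$th coordinate gives $|\sigma|\le P^2\|(\nabla_x\Phi)^{-1}v\|$, and the equation then bounds $h$. This proves the claim. We take $L\ge P$, so that $2\rho\le1/P$.

3) The Taylor polynomial of degree $D-1$ approximates $e^u$ on $|u|\le U$ with error at most $e^U(eU/D)^D$. Hence degree $O(U+\log(1/\delta))$ suffices for error $\delta$.

Under (R$_\infty$), we have $|pf|\le CP$ and $p\le3P$ near the crossings. Replace $e^{pf}$ and $e^{-p}$ in (4) by Taylor polynomials. This yields a polynomial map in $(x,p)$, of degree $O(P)$, with error at most $1/(16L^3)$. Lemma 2.2 gives $k(P)=O(P^n)$. Summing (8) over dyadic intervals proves (ii).

4) Now assume (R$_\alpha$) with $\alpha>m+1$, and suppose that there is a crossing. We cover the crossings by cells on which a much smaller degree suffices.

By (6), $F(x(p))\le\beta_0:=C\log P/P$ on $[P,2P]$. Put $M:=\lceil\sqrt P\rceil$, and consider the polytope in $\mathcal H$ defined by

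$$f(j/M,x)\le\beta_0\quad(0\le j\le M),\qquad\pm x_l\le R\quad(l\ne i).$$

Increase the right-hand sides generically by less than $1/P$. The result is a simple polytope $\mathcal Q$ of dimension $n-1$ that contains the $x$-part of every crossing. It has $O(M^m)$ vertices. Its barycentric subdivision has $(n-1)!$ simplices per vertex, hence $O(P^{m/2})$ simplices.

The data are $\mathcal C^2$, so linear interpolation in $t$ gives $F\le\beta:=\beta_0+C/P$ on $\mathcal Q$. Thus the affine functions $s_t:=\beta-f(t,\cdot)$ satisfy $0\le s_t\le C$ on $\mathcal Q$.

Divide each simplex into cells, according to which of the intervals

$$[0,1/P],\quad(1/P,2/P],\quad(2/P,4/P],\quad\dots$$

contains each barycentric coordinate. There are $O(P^{m/2}\log^nP)$ cells in all. If $x$ and $\bar x$ lie in the same cell, expanding in barycentric coordinates gives

$$s_t(\bar x)\le2s_t(x)+C/P\qquad\forall t\in[0,1].\tag{9}$$

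5) Fix a cell and a point $\bar x$ in it. For a large constant $\gamma$, set

$$T':=\{t:s_t(\bar x)\le\gamma\log P/P\}.$$

Apply (9) in both directions. Within distance $1/P$ of any crossing in this cell, we get

$$e^{pf(t,x)}\le P^{-\gamma/4}\quad(t\notin T'),\qquad|pf(t,x)|\le C\gamma\log P\quad(t\in T').$$

Choose $\gamma$, independently of $P$ and of the cell, so that restricting the integral (4) to $T'$ changes it by at most $1/(32L^3)$.

On $T'$, replace the exponential by a Taylor polynomial. Replace also $p^{-\alpha}$ by its Taylor polynomial at $3P/2$, which converges geometrically on $[P-1,2P+1]$. Degree $O(\log P)$ makes the additional error at most $1/(32L^3)$.

By Lemma 2.2, each cell contains $O(\log^nP)$ crossings. Hence $k(P)=O(P^{m/2}\log^{2n}P)$, and summing (8) completes the proof of (i). $\square$

**Comment 1.** Bézout's theorem was used to bound the curvature of central paths by Dedieu, Malajovich and Shub [7], and the degree of entropic curves of finite linear programs by Sturmfels et al. [16]. Those curves are algebraic. Passing to non-algebraic objects by polynomial approximation is the approach of Yomdin and Comte [17]. Here the regularization determines the accuracy that the approximation must have, and this accounts for the two cases in (2).

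## 4. Problems with oscillating trajectories

In this section either (R$_\infty$) holds, or (R$_\alpha$) holds with $\kappa>0$, that is, with $\alpha>1$ and $n\ge3$. When $\kappa=0$, formula (2) already follows from Theorem 3.1. We use the following notation.

| | Smoothness $\nu$ | Tolerance $\tau(q)$ | Growth $\phi(P)$ |
|---|---|---|---|
| (R$_\infty$) | $\infty$ | $e^{-q}$ | $P^n$ |
| (R$_\alpha$) | $2$ | $q^{-\alpha}$ | $P^\kappa/\log^mP$ |

An *$r$-sweep* of a real function is an interval at one end of which the function is at most $-r/2$, and at the other end at least $r/2$. Sweeps that are counted together have disjoint interiors.

We first produce many sweeps on a bounded range of parameters, and then combine infinitely many such constructions in one problem.

A *piece* is a function $\varphi(s,x)=\langle A(s),x\rangle-B(s)$, where $A$ and $B$ are $\mathcal C^\infty$ on $\mathbb R$, $B\ge0$, and $A$ vanishes outside $[-5,5]$. A *block* is a finite list of pieces. We regard it as one function $\varphi$ on $\Sigma\times\mathbb R^n$, where $\Sigma$ is a disjoint union of copies of $[-5,5]$.

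For a fixed norm $\|\cdot\|_*$ and each $r>0$, we shall construct blocks that depend on a large number $P$ and have the following properties.

**(B1)** The number of pieces is independent of $P$. For each integer $0\le l\le\nu$, the $l$th derivatives of $A$ and $B$ are bounded independently of $P$.

**(B2)** If $r'<r$ and $P$ is large, then $\varphi(s,x)<0$ for $s\in\Sigma$ and $\|x\|_*\le r'$.

**(B3)** If $r'>r$, there is $c>0$ such that, for large $P$ and all $x$ with $\|x\|_*\ge r'$, the set $\{s\in\Sigma:\varphi(s,x)\ge c\}$ has measure at least $c$.

**(B4)** There is $c>0$ such that the following holds for each $K$ and all sufficiently large $P$. If $y:[P,10P]\to\mathbb R^n$ is continuous and

$$\|y(q)\|_*\le2r,\qquad\Big\|\int_\Sigma A(s)e^{q\varphi(s,y(q))}ds\Big\|\le K\tau(q)\qquad\forall q,\tag{10}$$

then $y_n$ makes at least $c\,\phi(P)$ $r$-sweeps.

We call the integral in (10) the *residual*. In the next two proofs, asymptotic notation refers to $P\to\infty$ with $r$ and $K$ fixed, and is uniform in $y$ and $q$.

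Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. The *walls* of $x_i$ are the two pieces $\pm\zeta(s)x_i-r$. They contribute only to the $i$th component of the residual, and their contribution is

$$\le10e^{-qr/2}\ \text{ if }y_i\le r/2,\qquad\ge-10e^{-qr/2}\ \text{ if }y_i\ge-r/2.\tag{11}$$

In the first construction, each sweep of one coordinate forces a number of sweeps of the next that is proportional to $P$.

**LEMMA 4.1** *In case (R$_\infty$), blocks satisfying (B1)–(B4) exist for every $r>0$, with $\|x\|_*=\max_i|x_i|$.*

*Proof.* 1) Put $D:=\lfloor P\min\{1,r/2\}/(700n)\rfloor$. Let $T_D$ be the Chebyshev polynomial of degree $D$, and write $T_D(w-4)=\sum_{k=0}^Dc_kw^k$. The roots are positive, so the coefficients alternate in sign and $\sum|c_k|=T_D(5)\le e^{3D}$.

Fix a smooth $\chi\ge0$ with support in $[0,1]$ and integral $1$, and set

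$$\psi(s):=e^{-11D}\sum_{k=0}^Dc_k\,\chi(s-k/D).$$

The support of $\psi$ lies in $[0,2]$, and $\psi$ and each of its derivatives are $O(e^{-8D})$. Moreover,

$$\hat\psi(u):=\int\psi(s)e^{us}ds=e^{-11D}\,T_D(e^{u/D}-4)\int\chi(s)e^{us}ds .$$

Since $[\log3,\log5]\subset(1,2)$, there are points $D<u_0<\dots<u_D<2D$ at which $\hat\psi$ alternates in sign and $|\hat\psi|\ge e^{-11D}$.

Put $\xi_0:=1$ and $\xi_i:=4x_i/r$. The block consists of the walls of all the variables and of the pieces

$$\varphi_i(s,x):=-\psi(s)x_i+\frac DP\big(s\zeta(s)\xi_{i-1}-60i\big),\qquad i=1,\dots,n.$$

Property (B1) is clear, and the walls give (B3). For $\|x\|_*\le r$ and large $P$ we have $\varphi_i\le O(e^{-8D})-40D/P<0$, which gives (B2).

2) Let $y$ satisfy (10), and evaluate the $\xi_i$ at $y(q)$, so that $|\xi_i|\le8$. Fix $i$, and consider a parameter $q$ at which $u:=qD\xi_{i-1}/P$ equals some $u_l$. Put $E:=e^{-60iqD/P}$.

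The contribution of $\varphi_i$ to the $i$th component of the residual is

$$-E\int\psi(s)e^{us}e^{-q\psi(s)y_i}ds=-E\big(\hat\psi(u_l)+O(Pe^{-12D})\big),$$

because $\psi^2=O(e^{-16D})$ and $e^{us}\le e^{4D}$ on $[0,2]$. If $i<n$, the contribution of $\varphi_{i+1}$ is $O(Ee^{-20D})$, because $|s\zeta(s)\xi_i|\le40$. The only other contribution comes from the walls.

Our choice of $D$ gives

$$Ee^{-11D}\ge e^{-611nD},\qquad Ke^{-q}+10e^{-qr/2}=o(Ee^{-11D}).$$

Therefore (10) and (11) force $y_i>r/2$ when $\hat\psi(u_l)>0$, and $y_i<-r/2$ when $\hat\psi(u_l)<0$.

3) For $i=1$, $u$ runs from $D$ to $10D$, so $y_1$ makes $D$ sweeps. For $i>1$, during each sweep of $y_{i-1}$ the quantity $u$ passes between a value at most $-2D$ and a value at least $2D$. By continuity it takes the values $u_0,\dots,u_D$ in increasing or decreasing order. So $y_i$ makes $D$ sweeps within that interval. By induction, $y_n$ makes $D^n$ sweeps, which proves (B4). $\square$

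This construction relies on exponentially small terms, which a weight $p^{-\alpha}$ would dominate. The second one uses only terms of polynomial size. It consists of $m$ planar wheels, each of which turns the force on the next variable $N$ times faster than it turns itself.

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,w\rangle=\mathrm{Re}(\bar zw)$. Put $X_l:=x_{2l-1}+\mathrm ix_{2l}$ for $1\le l\le m$, and $X_{m+1}:=x_n$.

**LEMMA 4.2** *In case (R$_\alpha$) with $\kappa>0$, blocks satisfying (B1)–(B4) exist for every $r>0$, with $\|x\|_*=\max\{|X_1|,\dots,|X_m|,|x_{2m+1}|,|x_n|\}$.*

*Proof.* 1) Set $N:=\lfloor P^{\kappa/m}/\log P\rfloor$ and $\eta:=1/(N^2\log P)$. The inequalities $2\kappa\le m$ and $2\kappa\le\alpha-1$ give, respectively,

$$N\le\frac{\sqrt P}{\log P},\qquad\frac{\eta^m}P\ge P^{-\alpha}\log^mP.\tag{12}$$

The block consists of the walls of the variables $x_i$ with $i>2m$, the two driving pieces

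$$d_1(s,x):=-\frac1P\Big(2+\frac{\zeta(s)x_1}{2r}\Big),\qquad d_2(s,x):=-\frac1P\Big(5+\frac{\zeta(s)x_2}{2r}\Big),$$

and, for $l=1,\dots,m$, the wheels

$$\varphi_l(s,x):=\zeta(s)g_l(s)-r,\qquad g_l(s):=\langle e^{\mathrm is},X_l\rangle-\eta\langle e^{\mathrm iNs},X_{l+1}\rangle .$$

Property (B1) holds because $\eta N^2\le1$, and (B2) holds because $\eta\to0$. For (B3), choose a small $\vartheta>0$ with $r'\cos\vartheta>r$. If $\|x\|_*=|X_l|$ for some $l\le m$, then $g_l\ge\|x\|_*(\cos\vartheta-\eta)$ on an arc of length $2\vartheta$. Otherwise a wall provides the required set.

2) Let $y$ satisfy (10), and evaluate all functions at $x=y(q)$. Define

$$v_0:=\frac1{2rP}\int\zeta\,(e^{qd_1}+\mathrm ie^{qd_2})\,ds,\qquad u_l:=\int\zeta e^{\mathrm is}e^{q\varphi_l}ds,\qquad v_l:=\eta\int\zeta e^{\mathrm iNs}e^{q\varphi_l}ds .$$

The $X_l$-component of the residual is $u_l-v_{l-1}$, so

$$|u_l-v_{l-1}|\le KP^{-\alpha},\qquad l=1,\dots,m.\tag{13}$$

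We have $Pd_1\in[-3,-1]$ and $Pd_2\in[-6,-4]$. Hence $|v_0|\ge c/P$, the point $v_0$ lies in the first quadrant, and

$$e^{-5q/P}\le\tan\arg v_0\le e^{-q/P}.$$

The increment $\Delta$ of $\arg v_0$ over $[P,10P]$ therefore satisfies

$$|\Delta|\ge\arctan e^{-5}-\arctan e^{-10}>0.$$

3) We show by induction that $|v_l|\ge c\eta^l/P$, and that a continuous argument of $v_l$ has increment $N^l(\Delta+o(1))$ over $[P,10P]$.

Suppose this holds for $l-1$. By (12) and (13), $u_l=(1+o(1))v_{l-1}$. This forces $|X_l|\ge r/2$, since otherwise $\varphi_l\le-r/4$ and $u_l$ would be exponentially small.

The function $g_l$ differs from $|X_l|\cos(s-\arg X_l)$ by $O(1/\log P)$ in the $\mathcal C^2$ norm. So it is uniformly strongly concave within $\pi/4$ of $\arg X_l$, and elsewhere it lies below its maximum by a fixed amount. Hence it has a unique maximizer $\theta$ modulo $2\pi$, and

$$g_l(\theta)\ge r/4,\qquad g_l(s)\le g_l(\theta)-c\,\mathrm{dist}(s,\theta+2\pi\mathbb Z)^2 .$$

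By uniqueness, $\theta$ has a continuous determination as a function of $q$.

Put $W:=\int\zeta e^{q\varphi_l}ds$. Integration near a representative of $\theta$ in $[-\pi,\pi]$ gives

$$W\ge cP^{-1}e^{q(g_l(\theta)-r)}.$$

Let $h:=P^{-1/2}\log^{3/4}P$. Where $\mathrm{dist}(s,\theta+2\pi\mathbb Z)\ge h$, we have $\zeta g_l\le\max\{g_l,0\}\le g_l(\theta)-ch^2$. These points contribute at most $CPe^{-c\log^{3/2}P}\,W=o(W)$ to $W$. Since $Nh\to0$ by (12), we conclude that

$$u_l=We^{\mathrm i\theta}(1+o(1)),\qquad v_l=\eta We^{\mathrm iN\theta}(1+o(1)).$$

The first relation shows that $W=(1+o(1))|v_{l-1}|$, and that the increments of $\theta$ and of $\arg v_{l-1}$ differ by $o(1)$. The second relation then completes the induction.

4) It follows that $v_m$ meets the positive and negative real axes alternately at least $cN^m$ times. The $n$th component of the residual is $-\mathrm{Re}\,v_m$ plus the contribution of the walls. By (12), $KP^{-\alpha}+10e^{-qr/2}=o(|v_m|)$. Thus (10) and (11) give $y_n>r/2$ when $v_m$ is positive, and $y_n<-r/2$ when it is negative. Since $N^m\sim\phi(P)$, this proves (B4). $\square$

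**THEOREM 4.1** *Assume (R$_\infty$), or (R$_\alpha$) with $\kappa>0$. Let $\omega$ be a positive function with $\omega(P)\to0$ as $P\to\infty$, and let $r_1>r_2>\dots>0$. There exist a problem satisfying (A), with $\mathcal C^\nu$ data, and numbers $\bar p_j\to\infty$, such that $x_n(\cdot)$ makes at least*

$$j\,(1+1/r_j)\,\omega(\bar p_j)\,\phi(\bar p_j)\tag{14}$$

*$r_j$-sweeps in $[\bar p_j/10,\bar p_j]$. In particular,*

$$\limsup_{P\to\infty}\frac{\Lambda(P)}{\omega(P)\phi(P)}=+\infty .$$

*If $r_j\to0$, then $S=\{0\}$ and $x(p)\to0$.*

*Proof.* 1) Choose $r_j'$ with $r_j<r_j'<\min\{r_{j-1},2r_j\}$, where $r_0:=\infty$.

For each $j$, take the block with radius $r_j$ and a parameter $P_j$ to be chosen. Multiply each of its functions $B$ by a fixed nonnegative smooth cutoff that equals $1$ on $[-5,5]$ and vanishes outside $[-6,6]$. Place these copies of $[-6,6]$ side by side on $J_j:=[2^{-j},2^{1-j}]$, by affine changes of variable with $dt=\ell_j\,ds$. Finally, multiply the data by a number $\delta_j\in(0,1]$. This defines $a$ and $b\ge0$ on $J_j$. We set $a(0)=0$ and $b(0)=0$.

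The parameters are chosen in the order $\delta_1,P_1,\delta_2,P_2,\dots$ Each $P_j$ is large enough for (B2) to hold with $r'=r'_{j+1}$ and for (B3) to hold with $r'=r_j'$. Further lower bounds on $P_j$ are imposed in part 3. Each $\delta_j$ is so small that:

- (a) the derivatives of $a$ and $b$ of orders $0,\dots,\min\{j,\nu\}$ are at most $2^{-j}$ in norm on $J_j$;
- (b) $f(t,x)\le-\delta_j$ whenever $t\in J_1\cup\dots\cup J_{j-1}$, $a(t)\ne0$ and $\|x\|_*\le r_j'$;
- (c) $\|a(t)\|\le\tau(10P_i)$ for all $t\in J_j$ and all $i<j$.

By (B1), conditions (a) and (c) can be ensured before $P_j$ is chosen. Condition (b) can be ensured by (B2) and compactness.

2) By (a), the data are $\mathcal C^\nu$ on $[0,1]$. We have $F\ge f(0,\cdot)=0=F(0)$. By (B3), $F(x)>0$ whenever $\|x\|_*\ge r_j'$ for some $j$. So the convex function $F$ has a nonempty bounded set of minimizers, and (A) holds. If $r_j\to0$, then $S=\{0\}$, and $x(p)\to0$ by Lemma 2.1.

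3) Fix $j$. For $q\in[P_j,10P_j]$, put $p:=q/\delta_j$ and $y(q):=x(p)$. Since $H_p(x(p))\le H_p(0)\le0$, we have $Z(x(p),p)\le1$. In particular, for the $j$th block,

$$\ell_j\int_\Sigma e^{q\varphi(s,y(q))}ds\le1 .$$

For large $P_j$, this and (B3) imply $\|y(q)\|_*<r_j'<2r_j$.

Now split the equation $\Phi(x(p),p)=0$ among the intervals $J_i$. By (a) and (b), the intervals with $i<j$ contribute at most $e^{-q}$ in norm to $\int ae^{pf}dt$. By (c) and $Z\le1$, those with $i>j$ contribute at most $\tau(q)$. Hence

$$\delta_j\ell_j\Big\|\int_\Sigma A(s)e^{q\varphi(s,y(q))}ds\Big\|\le2\epsilon(p)\|y(q)\|+e^{-q}+\tau(q).$$

Since $p\ge q$, this gives (10) with a constant $K$ that depends neither on $P_j$ nor on any later choice.

For large $P_j$, (B4) therefore yields at least $c_j\phi(P_j)$ $r_j$-sweeps, with $c_j$ independent of $P_j$. Put $\bar p_j:=10P_j/\delta_j$. As $P_j\to\infty$, the ratio $\phi(P_j)/\phi(\bar p_j)$ has a positive limit, while $\omega(\bar p_j)\to0$. So a sufficiently large $P_j\ge j$ gives (14). Each sweep contributes at least $r_j$ to the length, which proves the assertion about $\Lambda$. $\square$

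Taking $\omega(P)=1/\log P$ completes the proof of (2). Since $\omega$ is arbitrary, the bound $O(P^n)$ in Theorem 3.1(ii) cannot be replaced by $O(g(P))$ for any fixed $g(P)=o(P^n)$, even for $\mathcal C^\infty$ problems with a unique solution.

The oscillations can also be made too large for the tolerance in (1) to remove.

**COROLLARY 4.1** *In Theorem 4.1 take $r_j=4+1/j$, and let $k_j$ be the number (14) rounded up. Then $[\bar p_j/10,\bar p_j]$ contains $k_j+1$ increasing parameters such that, for any points satisfying (1) at these parameters, the last coordinate alternates in sign. Every continuous piecewise affine curve that satisfies (1) throughout this interval has at least $k_j$ pieces.*

*Proof.* If $\epsilon(p)>0$, strong convexity and (1) give $\|x-x(p)\|\le1$. If $\epsilon(p)=0$, then $x=x(p)$. Among the endpoints of the sweeps there are $k_j+1$ parameters at which $x_n(p)$ is alternately above $2$ and below $-2$. This proves the first assertion. The second follows because the last coordinate is monotone on each affine piece. $\square$

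**REMARK 4.1** The results for $\epsilon\equiv0$ also apply to the integral exponential penalty [13], which is the choice $\theta_6$ in [3], on the linear program

$$\min\{z: f(t,x)\le z\ \ \forall t\in[0,1]\}.$$

This program satisfies Slater's condition. Minimizing $z+\frac\gamma p\int_0^1e^{p(f(t,x)-z)}dt$ over $z$ gives $\frac1p\log Z(x,p)$ plus a constant. So the $x$-part of the penalty trajectory is $x(p)$.

**Comment 2.** Both blocks adapt known ways of multiplying oscillations. Driving each variable by a Chebyshev polynomial of the preceding one is the idea of Nesterov's Chebyshev–Rosenbrock functions; see Gürbüzbalaban and Overton [11]. Those functions are nonconvex, while Lemma 4.1 obtains the effect in a convex problem through a Laplace transform. The wheels of Lemma 4.2 are a smooth analogue of the deformed products of polygons of Amenta and Ziegler [2].

Allamigeon et al. [1] construct logarithmic central paths with exponentially many turns as the dimension grows. In Theorem 4.1 both the dimension and the problem are fixed. In that regime, the central path of a self-concordant barrier can be followed to accuracy $1/P$ in $O(\log P)$ Newton steps [15].

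**Comment 3.** Our lower bounds concern the trajectory and the methods that track it, and they hold along a sequence of parameter values. A sparse schedule may skip the oscillations, so they do not bound the work of every implementation of IPSALG. Under (R$_\alpha$), the examples are only claimed to be $\mathcal C^2$, and the upper bound uses the dimension of the index set. We have not determined the exponent in that case for smoother data or for index sets of higher dimension.
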